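# Adaptive Covariate Adjustment under a Measurement Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for cost-constrained covariate adjustment choose one adjustment set for all subjects. We study what changes when the covariates measured on a subject may depend on the values already seen. We consider a causal DAG with hidden variables, one binary treatment, one outcome, pre-treatment covariates, and positive distributions on finite domains. We first give a sound and complete criterion for adjusting for an arbitrary, possibly randomized, function of the covariates. Our other results assume that confounding is present and that the covariates are ancestors of the treatment or the outcome. We determine, by minimum cuts, the exact cost at which fixed adjustment sets match every decision tree of cost $k$ in every distribution. Below this cost, which can be exponential in $k$, there are distributions in which a two-stage tree reduces the excess variance by an arbitrarily large factor. Finally, suppose that each subject's set, of cost at most $k$, is chosen with free access to all pre-treatment variables that the set separates from the outcome. We show that a randomized sequential protocol, tuned to the distribution, does equally well at expected cost $4k^2$, and that the exponent 2 is optimal.

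```
      v        a     b
     / \       |     |
    ↓   ↓      |     |
    x → y ←────┴─────┘
```

Figure 1: Let $v,a,b$ be independent fair bits of unit cost. Let $y=a$ if $v=0$ and $y=b$ otherwise, and let subjects be treated with probability $\eta$. With budget 2, the best fixed adjustment set has asymptotic variance $(1+\eta)/(8\eta)$. Measuring $v$, and then whichever of $a,b$ it points to, has the same cost and variance $1/4$.

## 1 INTRODUCTION

Covariate adjustment estimates a causal effect by comparing subjects within strata defined by their covariates. The sets of covariates for which this is unbiased have a complete graphical description [Shpitser et al., 2010, van der Zander et al., 2019]. Among them, sets closer to the outcome give smaller variance [Rotnitzky and Smucler, 2020, Smucler et al., 2021, Henckel et al., 2022], but may cost more to measure. Smucler and Rotnitzky [2022] found the best set of minimum cost. Kenig [2025] treated larger budgets, using important separators to list the minimal adjustment sets that are Pareto-optimal for cost and variance.

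These results assume that every subject is measured in the same way. A budget does not require this. A clinical examination may show which laboratory test is worth ordering, as in Figure 1. This raises three questions. Which subject-specific adjustments are valid? When do they improve on the best affordable fixed set? And how much is lost because the information used to choose a subject's set must itself be paid for?

**Contributions.** Throughout, $G$ is a causal DAG with a binary treatment $x$ and an outcome $y$ that is a descendant of $x$. The *covariates* are a set $R$ of observable non-descendants of $x$, with costs $w:R\to\mathbb N_{\ge1}$. All domains are finite, with at least two values, and all distributions are strictly positive. We write $G^*$ for $G$ without the edges leaving $x$. Variances are asymptotic variances of the nonparametric adjustment estimator of $\mathbb E(y\mid do(x=1))$.

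A *summary* $T$ places a subject with covariate values $\mathbf z$ in stratum $t$ with probability $g_t(\mathbf z)$. Adjustment sets, leaves of decision trees, coarsenings and noisy measurements are all summaries. A summary is *valid* if adjusting for it is correct in every distribution that factorizes according to $G$. A function *fixes* a variable if that variable takes a single value on the function's support.

**Theorem 1.** Fix $G$ and the domains. A summary is valid if and only if every stratum $t$ has the following property. Let $D_t$ be the set of ancestors, in $G^*$, of $x$, $y$ and the variables on which $g_t$ depends. Then $D_t$ has a partition into $B_x\ni x$ and $B_y\ni y$ such that:

1. $g_t$ is a function of the variables in $B_x$ times a function of the variables in $B_y$.
2. $g_t$ fixes the tail of every edge of $G^*$ between $B_x$ and $B_y$.

The fixed tails form a valid adjustment set. So every valid summary records a valid adjustment set exactly for each subject, but this set may vary from one subject to the next.

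Our next two results concern the *ancestral setting*: every covariate is an ancestor of $x$ or $y$, and the empty set is not valid. The first condition is the one under which adjustment sets are separators in a single undirected graph $H$ (Section 3). A set $Z$ *covers* a vertex $u$ if every $u,y$-path in $H$ meets $Z$. Let $\kappa$ be the minimum cost of a valid set. For $k\ge\kappa$ and $v\in R$, let $U_v$ be the union of the valid sets of cost at most $k$ that contain $v$. Define

$$K^*(k)\stackrel{\rm def}{=}\max_{v:\,U_v\ne\emptyset}\ \min\{w(Z): Z\subseteq R\text{ is valid and covers every vertex of }U_v\}.\tag{1}$$

A *tree design* measures covariates according to a deterministic decision tree, and adjusts for any valid summary of what it has seen. Its cost is the largest cost along a branch.

**Theorem 2.** In the ancestral setting, let $k\ge\kappa$. The number $K^*(k)$ can be found with $O(|R|^2)$ minimum-cut computations, and the following hold.

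1. For every tree design of cost at most $k$, some fixed valid set of cost at most $K^*(k)$ has no larger variance in any distribution.
2. Let $K<K^*(k)$ and $\lambda>1$. There are domains, a distribution, and a two-stage tree design of cost at most $k$ whose excess variance is less than $1/\lambda$ times that of every valid set of cost at most $K$. The same holds for the variance itself if the maximum in (1) is attained by a covariate that shares an ancestor with $y$ in $G^*$.

The excess variance is the part of the variance that exceeds that of an experiment in which everyone is treated. By Theorem 2, fixed sets are always optimal among tree designs of cost $k$ exactly when $K^*(k)\le k$. This holds at the minimum budget $k=\kappa$. At larger budgets, fixed sets may need cost $2^{k-2}+1$ to compete, even against trees whose branches all measure minimal adjustment sets.

A tree pays for everything it looks at. A *selector* does not. It assigns a valid set $S$ to each subject, and the event that it chooses $S$ may depend on all pre-treatment variables that $S$ covers, including hidden ones. It models, for instance, a physician who orders tests using the unrecorded information that also drives treatment. A *protocol* reads $x$, pays for each covariate that it measures, and may randomize.

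**Theorem 3.** In the ancestral setting, consider a distribution $P$ and a selector whose sets have cost at most $k$. There is a protocol that is valid in every distribution on the same domains, has no larger variance than the selector under $P$, and has expected cost at most $4k^2$ under $P$. Alternatively, its cost can be bounded by $4k^3$ for every subject. If the selector uses only minimal adjustment sets, the protocol needs only the at most $k4^k$ covariates that lie in important separators of cost at most $k$. For general selectors and infinitely many $k$, expected cost $k^{2-o(1)}$ is necessary.

None of these bounds depends on the size of the graph or of the domains. Theorem 3 concerns measurement cost; we claim no bound on the time needed to construct the protocol.

**Previous work on summaries and measurement design.** Propensity scores [Rosenbaum and Rubin, 1983] and deconfounding scores [D'Amour and Franks, 2021] are functions of the covariates whose validity depends on the distribution. Christgau and Hansen [2024] compare the efficiency of general descriptions of the covariates. Theorem 1 identifies the functions whose validity follows from the graph alone. Adjusting for a missingness pattern together with the observed values goes back to Rosenbaum and Rubin [1984], and Blake et al. [2020] examine its assumptions with causal diagrams. The soundness of subject-specific adjustment is in the same spirit.

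Other work on adaptive measurement chooses which data source to query as a sample grows [Gupta et al., 2021], selects covariates between batches of an experiment [Husar and Volfovsky, 2026], or optimizes measurement probabilities in a front-door model [Mareis and Drton, 2026]. We know of no earlier complete criterion for summaries, and of no graphical characterization of the value of adapting within a subject.

**Challenges and techniques.** In Theorem 1 the biases of different strata could cancel, and the functions $g_t$ are not ours to choose. We therefore argue algebraically, by factoring network polynomials [Darwiche, 2003]. The lower bound in Theorem 2 hides bits in random flows, a form of linear secret sharing [Karchmer and Wigderson, 1993]. Theorem 3 adapts the classical conversion of certificates into decision trees (see Buhrman and de Wolf [2002]). Here a certificate can be arbitrarily large and partly unobservable, and only its boundary is cheap. We make progress using an optimal strategy in a tournament game [Fisher and Ryan, 1992]. We then run the search a second time, so that its course reveals nothing more about the treatment.

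**Organization.** Sections 2 and 3 give background on causal models and separators. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. The worst-case bound and the lower bound of Theorem 3 are proved in the Appendix.

## 2 BACKGROUND: CAUSAL GRAPHICAL MODELS

Let $V$ be the vertex set of $G$. Every vertex counts as its own ancestor. A distribution is a product $P=\prod_v\theta_v$ of *mechanisms* $\theta_v=P(v\mid \mathrm{pa}(v))$.

Substituting $x=1$ in the mechanisms of the children of $x$, and keeping all other mechanisms, gives a distribution $P^*$ that factorizes according to $G^*$ [Richardson and Robins, 2013]. Every positive distribution on $G^*$ arises in this way. We have $P^*(y)=P(y\mid do(x=1))$. Moreover, $P$ and $P^*$ agree on assignments with $x=1$, and give the same law to $x$ together with its non-descendants. From now on, expectations and independence statements refer to $P^*$.

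A summary is a finite family of nonzero functions $g_t\ge0$ of the covariates with $\sum_tg_t=1$. It is valid if, for every $P$,

$$\sum_tP(t)\,P(y\mid x=1,t)=P(y\mid do(x=1)).\tag{2}$$

A set $Z\subseteq R$ is identified with the summary that reports its values. If $x\perp y\mid T$, then (2) holds.

Suppose that $y$ is real-valued, that $x\perp y\mid T$, and that $p(T)\stackrel{\rm def}{=}P^*(x=1\mid T)>0$. The plug-in estimator of the interventional mean has asymptotic variance [Hahn, 1998]

$$\sigma_T^2=\mathbb E\frac{\mathrm{Var}(y\mid T)}{p(T)}+\mathrm{Var}\,\mathbb E(y\mid T)=\mathrm{Var}(y)+J(T),$$

where the *excess variance* is

$$J(T)\stackrel{\rm def}{=}\mathbb E\Big[\Big(\frac1{p(T)}-1\Big)\mathrm{Var}(y\mid T)\Big]\ \ge\ \mathbb E\big[\mathbf 1[x=0]\,\mathrm{Var}(y\mid T)\big].\tag{3}$$

The inequality follows from $1/p-1\ge1-p$. The next lemma is the comparison of Rotnitzky and Smucler [2020], stated for general random variables.

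**Lemma 1.** If $x\perp(T',y)\mid T$ and $y\perp(T,x)\mid T'$, then $J(T')\le J(T)$.

*Proof.* By the law of total variance and the second assumption, $\mathrm{Var}(y\mid T)\ge\mathbb E[\mathrm{Var}(y\mid T')\mid T]$. Hence $J(T)\ge\mathbb E[(1/p(T)-1)\mathrm{Var}(y\mid T')]$. By the first assumption, $p(T')=\mathbb E[p(T)\mid T']$. Jensen's inequality gives $\mathbb E[1/p(T)\mid T']\ge1/p(T')$. ☐

## 3 BACKGROUND: ADJUSTMENT SETS AS SEPARATORS

This section, Sections 5 and 6, and the Appendix assume the ancestral setting. There we discard all vertices that are not ancestors of $y$ in $G$. Then $x$ and $y$ are the only sinks of $G^*$.

Let $H$ be the moral graph of $G^*$, in which each vertex forms a clique with its parents. A set $Z\subseteq R$ is valid exactly when it separates $x$ from $y$ in $H$ [van der Zander et al., 2019]. So supersets of valid sets are valid, and $H$ is connected. For $Z\subseteq R$, let $C_y(Z)$ be the component of $y$ in $H-Z$. The vertices covered by $Z$ are those outside $C_y(Z)$. We write $N(\Omega)$ for the set of vertices outside $\Omega$ that have a neighbor in $\Omega$.

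A minimal valid set $S$ is *important* if no minimal valid set $S'$ has $w(S')\le w(S)$ and $C_y(S')\subsetneq C_y(S)$. There are at most $4^k$ important separators of cost at most $k$ [Cygan et al., 2015]. Integer costs reduce to unit costs by replicating vertices, as in Kenig [2025].

**Lemma 2.** Two vertices outside $Z$ are connected in $H-Z$ if and only if $G^*$ has a path between them, ignoring directions, on which no edge has its tail in $Z$.

*Proof.* An edge of $H-Z$ comes from an edge of $G^*$, or from two edges into a common child. In both cases the tails are outside $Z$. Conversely, a vertex of $Z$ on such a path is the head of both its path edges. Their tails lie outside $Z$ and are adjacent in $H$. ☐

We also use the Markov property at a random separator, as in the theory of local sets [Schramm and Sheffield, 2013].

**Lemma 3.** Suppose that a randomized procedure outputs a set $Z\subseteq R$ and a record $W$, and that the probability of each output $(Z,W)$ depends only on the values outside $C_y(Z)$. Given the output and those values, the variables in $C_y(Z)$ have law $P^*(\cdot\mid\mathbf z_Z)$.

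*Proof.* For a fixed $Z$, the global Markov property on $H$ [Lauritzen, 1996] gives this law conditionally on the values outside $C_y(Z)$. Conditioning on the output as well multiplies it by a factor that is constant in the variables of $C_y(Z)$. ☐

## 4 CHARACTERIZING VALID SUMMARIES

We say that $g_t$ *splits* if it has a partition as in Theorem 1.

We regard the mechanisms of $G^*$ as indeterminates. Each row of each table has its own coordinates, namely all its entries but one. For $x$ we take the entries $\pi=\theta_x(1\mid\cdot)$. For a function $h$ of all the variables, define

$$\Phi_h(\theta)\stackrel{\rm def}{=}\sum_{\mathbf z}h(\mathbf z)\prod_{v\in V}\theta_v(\mathbf z_v\mid\mathbf z_{\mathrm{pa}(v)}).$$

This polynomial has total degree at most one in the coordinates of each $\theta_v$. So in any factorization of a nonzero $\Phi_h$, each mechanism occurs in at most one factor. Call $v$ *active* if $\theta_v$ occurs in $\Phi_h$. Let $\theta^{\mathbf z}$ be the mechanisms that set each $v$ to $\mathbf z_v$ regardless of its parents. Then $\Phi_h(\theta^{\mathbf z})=h(\mathbf z)$.

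**Lemma 4.** Let $h\neq0$.

1. Suppose that $\Phi_h=\Phi_1(\theta_{B_1})\Phi_2(\theta_{B_2})$ for a partition $(B_1,B_2)$ of $V$, and let $h_i(\mathbf z_{B_i})=\Phi_i(\theta^{\mathbf z})$. Then $h=h_1h_2$. If $u\to v$ is an edge of $G^*$ with $u\in B_1$, $v\in B_2$ and $v$ active, then $h_1$ fixes $u$.
2. Every ancestor in $G^*$ of a variable on which $h$ depends is active.

*Proof.* (1) Evaluating at $\theta^{\mathbf z}$ gives $h=h_1h_2$. Take $\mathbf z_{B_1}$ in the support of $h_1$, and substitute $\theta^{\mathbf z}$ on $B_1$ only. The result is a nonzero multiple of $\Phi_2$. In the sum defining $\Phi_h$, the only rows of $\theta_v$ that remain are those with $u=\mathbf z_u$. So $\Phi_2$ involves no other rows of $\theta_v$. If two points in the support of $h_1$ differed at $u$, it would involve no rows at all, and $v$ would be inactive.

(2) If $h$ depends on $v$, then $v$ is active, because $h(\mathbf z)=\Phi_h(\theta^{\mathbf z})$. Suppose that an active $v$ had an inactive parent $u$. Part 1, with $B_1=\{u\}$ and $\Phi_1=1$, would show that the constant function 1 fixes $u$. This is impossible, since $u$ has at least two values. ☐

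### 4.1 PROOF OF THEOREM 1

*Soundness.* Suppose that $g_t$ splits. Since $D_t$ is ancestral, its law given $T=t$ is proportional to $g_t\prod_{v\in D_t}\theta_v$. In each mechanism, replace every parent from the other part by its fixed value. This does not change the product, which is now a function of $B_x$ times a function of $B_y$. Hence

$$B_x\perp B_y\mid T=t.\tag{4}$$

If every stratum splits, then $x\perp y\mid T$, and (2) follows.

*Completeness.* Suppose that the summary is valid, and fix a value $y_0$ of $y$. Put

$$P_t=\Phi_{g_t},\qquad L_t=\Phi_{g_t\mathbf 1[x=1]},\qquad F_t=\Phi_{g_t\mathbf 1[x=1]\mathbf 1[y=y_0]}.$$

Because $x$ is a sink of $G^*$, the polynomial $P_t$ is free of $\pi$, while $L_t$ and $F_t$ are linear forms in $\pi$. Setting every entry of $\pi$ to 1 turns $L_t$ into $P_t$. Equation (2) holds on an open set of parameters, so it gives an identity of rational functions:

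$$\sum_t\frac{P_tF_t}{L_t}=\Phi_{\mathbf 1[y=y_0]}.\tag{5}$$

The right side is free of $\pi$.

Group the strata into classes according to the rational function $L_t/P_t$. For a class $c$, let $P_c,L_c,F_c$ be the sums over its members. Then $L_c/P_c=L_t/P_t$ for $t\in c$, and the left side of (5) equals $\sum_cP_cF_c/L_c$.

Let $\mathbb K$ be the field of rational functions in the coordinates other than $\pi$. The $L_c$ are linear forms in $\mathbb K[\pi]$. No two are proportional: setting $\pi=1$ would show that the two classes have the same ratio. Multiplying (5) by $\prod_cL_c$ therefore shows that each $L_c$ divides $F_c$ in $\mathbb K[\pi]$. Thus $F_c/L_c\in\mathbb K$.

Fix $t\in c$. Both $L_c/L_t$ and $F_c/L_c$ are nonzero elements of $\mathbb K$. So $F_cQ=L_tQ'$ for nonzero polynomials $Q,Q'$ that are free of $\pi$. Let $\Psi$ be the irreducible factor of $L_t$, over $\mathbb R$, in which $\pi$ occurs. It does not divide $Q$, so it divides $F_c$.

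Let $B$ be the set of vertices whose mechanisms occur in $\Psi$, and let $\psi(\mathbf z_B)=\Psi(\theta^{\mathbf z})$. We have $x\in B$. We also have $y\notin B$, since $y$ is not an ancestor of $x$ or of a covariate, and so $\theta_y$ does not occur in $L_t$. Lemma 4 applies to the partition $(B,V\setminus B)$ for both $L_t$ and $F_c$. For $L_t$ it gives

$$g_t\,\mathbf 1[x=1]=\psi(\mathbf z_B)\,\psi'(\mathbf z_{V\setminus B}).\tag{6}$$

Put $B_x=B\cap D_t$ and $B_y=D_t\setminus B$. Choose a point in the support of (6), and freeze at that point all the variables on which $g_t$ does not depend. This yields condition 1.

For condition 2, consider an edge $u\to v$ between $B_x$ and $B_y$. There are three cases.

- If $v\in B$, then $v$ is active for $L_t$, so $\psi'$ fixes $u$.
- If $u\in B$ and $v$ is an ancestor of $x$ or of a variable on which $g_t$ depends, then $v$ is active for $L_t$, so $\psi$ fixes $u$.
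- If $u\in B$ and $v$ is an ancestor of $y$, then $v$ is active for $F_c$, so again $\psi$ fixes $u$.

In each case $u\ne x$, because $x$ is a sink. By (6), $g_t$ fixes $u$. ☐

### 4.2 CONSEQUENCES FOR MEASUREMENT

The *transcript* of a decision tree is the leaf that a subject reaches. We assume that no branch measures a covariate twice.

**Corollary 1.**

1. Every stratum of a valid summary fixes a valid adjustment set.
2. The transcript of a tree is valid if and only if every branch measures a valid set.
3. If some valid summary can be computed from the transcript, then every branch measures a superset of a valid set.
4. Every valid summary has at least $\min_Z\prod_{v\in Z}|\mathrm{dom}(v)|$ strata, where $Z$ ranges over the valid sets.

*Proof.* Whether the indicator of an assignment to a set $Z$ splits depends only on $Z$. By Theorem 1, it splits exactly when $Z$ is valid. This proves part 2.

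For part 1, let $Z_t$ be the set of tails of edges between $B_x$ and $B_y$. These are covariates, since $g_t$ depends on them. The indicator of an assignment to $Z_t$ splits along the restriction of the same partition.

For part 3, all assignments that reach a given leaf lie in the support of a single $g_t$. So every variable of $Z_t$ is measured on that branch. For part 4, the supports of the strata cover all assignments, and the support of $g_t$ contains at most a fraction $\prod_{v\in Z_t}|\mathrm{dom}(v)|^{-1}$ of them. ☐

So summaries cannot lower the minimum measurement cost, or the minimum number of strata. They can lower the variance.

## 5 TREE DESIGNS VERSUS FIXED ADJUSTMENT SETS

We begin with a construction that shows a value to some covariate sets and hides it from others.

Let $G^+$ be $G^*$, possibly with one additional edge $u\to x$, where $u\in R$. Label its edges with elements of $\mathbb Z_m$, uniformly at random subject to *conservation*: at each vertex other than $x$ and $y$, the incoming and outgoing labels have the same sum. Each vertex stores the labels of its outgoing edges. Let $\beta$ be the sum entering $y$. The sum entering $x$ is then $-\beta$.

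**Lemma 5.**

1. The stored labels can be generated by mechanisms of $G^*$.
2. If $S$ is valid, and contains $u$ when the additional edge is present, then the labels stored in $S$ determine $\beta$.
3. If $G^+$ has a path from $y$ to $x$, ignoring directions, with no tail in $Z$, then $\beta$ is uniform and independent of the labels stored in $Z$.

*Proof.* (1) In topological order, let each vertex other than $x,y$ draw its outgoing labels uniformly subject to their required sum. It has an outgoing edge, so the number of choices does not depend on that sum. The resulting labeling is uniform.

(2) Delete from $G^+$ the edges with tails in $S$, and let $B$ be the component of $y$. By Lemma 2, $x\notin B$. By conservation, $\beta$ is the sum entering $B$ minus the sum leaving $B$. All these edges have their tails in $S$.

(3) Push one unit along the path towards $y$, adding or subtracting 1 according to the direction of each edge. This is a bijection on the labelings. It preserves the labels stored in $Z$ and increases $\beta$ by 1. ☐

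### 5.1 PROOF OF THEOREM 2

*Computation.* We have $u\in U_v$ exactly when $w(\{u,v\})$, plus the minimum cost of an $x,y$-separator in $H-\{u,v\}$, is at most $k$. The inner minimum in (1) is a minimum cut between $y$ and a new source adjacent to $U_v\cup\{x\}$. In both computations, vertices outside $R$ have infinite cost.

*Part 1.* Let $T$ be the summary used by the design. By Corollary 1, every branch measures a valid set. In particular the tree has a first query $v$, and $T$ depends only on covariates in $U_v$.

Let $Z$ attain the inner minimum in (1) for $v$, and let $\Omega=C_y(Z)$. Since costs are positive, $Z=N(\Omega)$. The set $\Omega$ avoids $U_v\cup\{x\}$, so $y\perp(T,x)\mid Z$.

Consider a stratum $t$, with partition $(B_x,B_y)$ of $V$ and set of crossing tails $Z_t\subseteq U_v$. A vertex and its parents lie in a single part, apart from members of $Z_t$. So no edge of $H$ joins $B_x\setminus Z_t$ to $B_y\setminus Z_t$. As $\Omega$ is connected, contains $y$ and avoids $Z_t$, we get $\Omega\subseteq B_y$ and $Z\subseteq B_y\cup Z_t$. The variables of $Z_t$ are constant in the stratum, so (4) gives $x\perp(Z,y)\mid T$. By Lemma 1, $J(Z)\le J(T)$.

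*Part 2.* Let $v$ attain the maximum in (1), and put $m=|U_v|$. For each $u\in U_v$, choose a valid set $S_u\supseteq\{u,v\}$ of cost at most $k$. Independently for each $u$, generate a labeling modulo 2 with the additional edge $u\to x$. Let $\beta_u$ be its sum at $y$. The value of each vertex other than $x,y$ will be the tuple of everything it stores. No mechanism reads $x$.

By Lemma 5, $S_u$ determines $\beta_u$. A valid set $Z$ with $w(Z)\le K<K^*(k)$ fails to cover some $u(Z)\in U_v$. By Lemmas 2 and 5, $\beta_{u(Z)}$ is a fair bit independent of the labels stored in $Z$.

We now add a random address $\alpha\in U_v$, independent of these labelings, and set $y=\beta_\alpha$.

**Case 1: $v$ and $y$ share an ancestor $r$ in $G^*$.** The vertex $r$ draws $\alpha$ uniformly, and its descendants other than $x,y$ store a copy. Let $x=1$ with probability $\eta$, independently of everything else. The design measures $v$, reads $\alpha$, measures the rest of $S_\alpha$, and adjusts for its transcript $T$.

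The transcript determines $y$, so $J(T)=0$ and $\sigma^2_T\le1/4$. For every $Z$ as above,

$$J(Z)\ge\Big(\frac1\eta-1\Big)\mathbb E\,\mathrm{Var}(y\mid Z,\alpha)\ge\Big(\frac1\eta-1\Big)\frac1{4m}.$$

This tends to infinity as $\eta\to0$.

**Case 2: otherwise.** Then $v$ is an ancestor of $x$. Identify $U_v$ with $\mathbb Z_m$. Generate one more labeling, modulo $m$ and with no additional edge, and let $\alpha$ be its sum at $y$. Since the empty set is not valid, $\alpha$ is uniform. Every valid set determines $\alpha$, and the mechanisms of both $x$ and $y$ can compute it.

The vertex $v$ draws an independent uniform $\gamma\in U_v$, which is copied along a directed path to a parent of $x$. Let $x=1$ with probability $1/2$ if $\gamma=\alpha$, and with probability $1-\delta$ otherwise. The design measures $v$ and then the rest of $S_\gamma$.

Its transcript determines $\alpha$ and $\gamma$, and determines $y$ when they are equal. Hence $J(T)\le\delta/(4(1-\delta))$, which tends to 0 with $\delta$. On the other hand, (3) gives

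$$J(Z)\ge\tfrac14\,P^*\big(x=0,\ \alpha=\gamma=u(Z)\big)=\frac1{8m^2}.$$

In either case, fix $\eta$ or $\delta$ so that the required inequalities are strict. Then mix each mechanism with the uniform one, giving the latter weight $\varepsilon$. The distribution becomes positive, and the design is valid by Corollary 1. Each variance converges to its unperturbed value as $\varepsilon\to0$. Indeed, $y$ is bounded and the treatment probabilities are bounded away from 0, so strata of vanishing probability contribute vanishing amounts. There are finitely many sets $Z$, so a small $\varepsilon$ preserves all the inequalities. ☐

### 5.2 THE THRESHOLD AT SMALL AND LARGE BUDGETS

**Minimum budget.** There is a minimum-cost separator closest to $y$, and it covers the vertices of all the others [Kenig, 2025, Theorem 5]. Hence $K^*(\kappa)=\kappa$. By the proof of part 1, this set, which is the one found by Smucler and Rotnitzky [2022], is optimal among all tree designs of cost $\kappa$.

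**An exponential gap.** Take a complete binary tree of depth $d$, directed away from its root. Make the root a parent of $x$, and every leaf a parent of $y$. Add a covariate $v$ that is a parent of both $x$ and $y$, and use unit costs.

For a leaf $u$, let $S_u$ consist of $v$, $u$, and the siblings of the vertices on the path to $u$. This is a minimal adjustment set of cost $k=d+2$. So $U_v$ contains $v$ and all the leaves. They are adjacent to $y$, and together they cover every covariate. Thus $K^*(k)=2^{k-2}+1$. Case 1 applies with addresses ranging over $v$ and the leaves, using only these minimal sets.

**Average budgets.** If only the average cost is constrained, an arbitrarily small surplus can be decisive. Let $O$ be the set of covariates reachable from $y$ in $H$ without passing through another covariate. In our setting, this is the optimal set when cost is ignored [Smucler et al., 2021].

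**Corollary 2.** In the ancestral setting, suppose that a valid set exists. For all $\varepsilon>0$ and $\lambda>1$, there are domains, a distribution, and a two-stage design of expected cost at most $\kappa+\varepsilon$ whose variance is less than $1/\lambda$ times that of every valid set not containing $O$.

*Proof.* Let $S_0$ be a valid set of cost $\kappa$. Since the empty set is not valid, $x$ and $y$ share an ancestor in $G^*$. The directed paths from it to $x$ and $y$ contain some $v\in S_0$, so $v$ shares that ancestor with $y$.

Use Case 1 with the sets $S_u=S_0\cup\{u\}$ for $u\in O$, but let the address be blank with probability $1-\rho$. When it is blank, set $y=0$ and measure only $S_0$. The expected cost is at most $\kappa+\rho\,w(O)$. A valid set that omits $u\in O$ does not cover it, and so has excess variance at least $(1/\eta-1)\rho/(4|O|)$. Choose $\rho$ small, then $\eta$ small, and perturb as before. ☐

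## 6 MATCHING A SELECTOR BY SEQUENTIAL MEASUREMENT

In this section, $\mathbf z$ is an assignment to all the non-descendants of $x$, whether observable or not.

**Definition 1.** A *selector* of cost $k$ maps each $\mathbf z$ to a valid set $s(\mathbf z)$ of cost at most $k$. For each $S$, the event $s(\mathbf z)=S$ must be determined by the values outside $C_y(S)$. The selector reports $T=(S,\mathbf z_S)$, where $S=s(\mathbf z)$.

By Lemma 3, $x\perp y\mid T$. Valid transcripts are a special case. Some restriction on the choice is necessary: otherwise the choice between two sets could convey the parity of arbitrarily many parents of $y$ at no cost.

**Definition 2.** A *protocol* reads $x$, and then measures covariates sequentially and at random. It stops with a valid measured set $M$, and reports $T'=(Z,\mathbf z_Z)$, where $Z=N(C_y(M))$. Every possible report must be possible when $x=1$.

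A run that reports $Z$ measures nothing in $C_y(Z)=C_y(M)$. So Lemma 3 gives $x\perp y\mid T'$, and (2) holds for every distribution. A protocol tuned to the wrong distribution may therefore lose precision, but it introduces no bias.

### 6.1 FINDING THE SELECTED SET

The procedure in Figure 2 finds $s(\mathbf z)$. For now, we assume that after buying a set $M$ it may read all the values that $M$ covers. For $\Omega\subseteq V$, write $S\rhd_\Omega S'$ if $S$ covers some vertex of $S'\cap\Omega$.

```
Algorithm Explore(s, z)

M ← ∅
loop
  Ω ← C_y(M)
  L ← { s(z') : z' agrees with z outside Ω }
  if some S ∈ L is disjoint from Ω then return (M, S)
  choose a distribution μ on L such that
      μ{ S : S ▷_Ω S' } ≥ 1/2 for every S' ∈ L     {Lemma 6}
  draw S from μ
  M ← M ∪ S
```

Figure 2: Finding the set chosen by a selector.

**Lemma 6.** If every member of $L$ meets $\Omega$, then the distribution $\mu$ exists.

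*Proof.* We claim that $S\rhd_\Omega S'$ or $S'\rhd_\Omega S$ for all $S,S'\in L$. This is clear if $S=S'$.

Otherwise, take assignments that witness $S\in L$ and $S'\in L$. They must differ at a vertex covered by both sets. If they did not, some assignment would agree with the first outside $C_y(S)$ and with the second outside $C_y(S')$, and it would be mapped to both sets. The witnesses agree outside $\Omega$, so this vertex lies in $\Omega$.

Follow a path within $\Omega$ from $y$ to this vertex. Let $a$ be the first vertex on the path that is covered by both sets. Its predecessor lies in $C_y(S)$ or in $C_y(S')$, so $a\in S$ or $a\in S'$. This proves the claim.

Let $A$ be the 0/1 matrix of $\rhd_\Omega$ on $L$. Every entry of $A+A^{\mathsf T}$ is at least 1, so $\nu^{\mathsf T}A\nu\ge1/2$ for every distribution $\nu$. By the minimax theorem,

$$\max_\mu\min_\nu\mu^{\mathsf T}A\nu=\min_\nu\max_\mu\mu^{\mathsf T}A\nu\ge\tfrac12.\qquad ☐$$

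**Lemma 7.** For every $\mathbf z$, Explore returns $S=s(\mathbf z)$ and a set $M$ with $C_y(M)\subseteq C_y(S)$. The expected cost of $M$ is at most $2k^2$.

*Proof.* If $S\in L$ is disjoint from $\Omega$, then $\Omega\subseteq C_y(S)$. Its witness agrees with $\mathbf z$ outside $C_y(S)$, so $s(\mathbf z)=S$.

The set $s(\mathbf z)$ always belongs to $L$, and has at most $k$ vertices. In every round, with conditional probability at least $1/2$, one of them leaves $\Omega$ for good. So the expected number of rounds is at most $2k$, and each round costs at most $k$. ☐

### 6.2 PROOF OF THEOREM 3

Two difficulties remain. The set bought by Explore may reveal more about $x$ than $T$ does, which can increase the variance. Also, Explore reads values that it has not measured. We deal with these in turn.

**Step 1: hiding the treatment.** Consider the following ideal experiment on a subject drawn from $P^*$.

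1. Put $\mathbf z^x=\mathbf z$. Run Explore on it, obtaining a set $M_x$ and the report $T=(S,\mathbf z_S)$.
2. Form an assignment $\mathbf z^{1-x}$. Inside $C_y(S)$ it equals $\mathbf z$. Outside $C_y(S)$ it is drawn afresh from $P^*$, conditionally on $T$ and on the opposite treatment.
3. Run Explore on $\mathbf z^{1-x}$ with fresh randomness, obtaining $M_{1-x}$.
4. Let $\Omega=C_y(M_0\cup M_1)$ and $Z=N(\Omega)$. Report $T'=(Z,\mathbf z_Z)$.

The conditional law in item 2 exists by positivity. By Lemma 7, $\Omega\subseteq C_y(S)$, and hence $Z\subseteq C_y(S)\cup S$.

Condition on $T$. By Lemma 3, the variables in $C_y(S)$ are independent of all the other variables, including $x$. Whichever value $x$ has, the parts of $\mathbf z^0$ and $\mathbf z^1$ outside $C_y(S)$ are independent draws from $P^*(\cdot\mid T,x=0)$ and $P^*(\cdot\mid T,x=1)$. The pair $(T',y)$ is a function of these two parts, the variables in $C_y(S)$, and the randomness of the two runs. Therefore $x\perp(T',y)\mid T$.

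The experiment never reads a value in the final $\Omega=C_y(Z)$. Lemma 3, with record $(T,x)$, gives $y\perp(T,x)\mid T'$. By Lemma 1, $J(T')\le J(T)$. Moreover, $p(T')=\mathbb E[p(T)\mid T']>0$, and $\mathbb E\,w(M_0\cup M_1)\le4k^2$.

**Step 2: measuring only what is bought.** At any moment, let $\Omega$ be the component of $y$ after removing everything bought so far in either run. Initially $\Omega=V$. The protocol keeps a *record* of values for the variables outside $\Omega$, and runs the ideal experiment on this record.

When a new set is bought, the protocol measures its intersection $\Delta$ with the current $\Omega$, and records the true values. At the first purchase it also records the true $x$, which the purchased set covers. Let $\Omega'$ be the new component of $y$. The remaining variables of $\Omega\setminus\Omega'$ are not measured. Their recorded values are drawn from $P^*$, conditionally on the record.

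We claim that, after every purchase, the run so far, the record, and the true values in $\Omega$ have the same joint law as in the ideal experiment. Assume that this holds before a purchase. By Lemma 3, given the run and the record, the true values in $\Omega$ follow $P^*$ conditioned on the record. Measuring $\Delta$, and initially $x$, therefore has the same effect in both experiments. Now all of $N(\Omega')$ is recorded. So the variables in $\Omega'$ are conditionally independent of the unrecorded variables in $\Omega\setminus\Omega'$. Replacing the latter by a fresh conditional draw preserves the joint law. This proves the claim.

Each vertex of the final set $Z$ is adjacent to the final $\Omega$. So it lay in the current $\Omega$ when it was first bought, and it was truly measured. The measured set $M$ thus satisfies $Z\subseteq M\subseteq M_0\cup M_1$, and $C_y(M)=\Omega$.

Which pairs $(x,T')$ are possible is the same for all positive distributions, so $p(T')>0$ gives the last condition of Definition 2. We have obtained a protocol. Under $P$, it has the variance of the ideal experiment, and expected cost at most $4k^2$.

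**Step 3: important separators.** Suppose that $s$ uses only minimal sets. For each such $S$, choose an important separator $\hat S$ with $w(\hat S)\le w(S)$ and $C_y(\hat S)\subseteq C_y(S)$. One exists: among the minimal valid sets satisfying these two conditions, take one whose component of $y$ is smallest.

Let $\hat s$ choose $\hat S$ whenever $s$ chooses $S$. For each $I$, the event $\hat s(\mathbf z)=I$ is a union of events determined outside $C_y(I)$. So $\hat s$ is a selector. Since $\hat S=N(C_y(\hat S))\subseteq C_y(S)\cup S$, Lemma 3 gives both hypotheses of Lemma 1 for the reports of $s$ and $\hat s$. Hence $\hat s$ has no larger variance.

Applied to $\hat s$, the construction measures only vertices of important separators of cost at most $k$. There are at most $k4^k$ of these. Sections A and B of the Appendix complete the proof. ☐

## 7 CONCLUSION

Every adjustment that the graph alone justifies uses a valid adjustment set on each subject, but it need not use the same set on all of them. This freedom cannot lower the minimum cost. In the ancestral setting, a minimum-cut formula decides whether it lowers the variance within a given budget. Sequential measurement also matches an informed selector at a quadratic expected cost. For minimal sets, the covariates of the important separators remain sufficient for this purpose.

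Our comparisons are among adjustment estimators, and the gains in Theorem 2 occur in some distributions rather than in all. It remains open to find the threshold for prescribed domains or for non-ancestral covariates, and to decide whether the worst-case bound in Theorem 3 can be made quadratic.

## APPENDIX

## A A COST BOUND FOR EVERY SUBJECT

We replace the random draw in Explore by a deterministic purchase. Given $\mu$, let

$$Q\stackrel{\rm def}{=}\{a\in V:\ \mu\{S:S\text{ covers }a\}\ge1/(2k)\}.$$

This set contains $x$. Give each vertex $b$ the length $\ell(b)=2k\,\mu\{S:b\in S\}$. Every path from $Q$ to $y$ then has length at least 1, and $\sum_{b\in R}w(b)\ell(b)\le2k^2$.

Assign capacity $w(b)$ to each vertex of positive length, and infinite capacity to all others. The lengths show that every flow from $Q$ to $y$ has value at most $2k^2$. By the max-flow min-cut theorem, some set of vertices of positive length has cost at most $2k^2$ and covers $Q$. Explore buys this set. It is valid, and it consists of covariates that the selector uses.

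By the choice of $\mu$,

$$\sum_{a\in s(\mathbf z)\cap\Omega}\mu\{S:S\text{ covers }a\}\ge\tfrac12.$$

The sum has at most $k$ terms, so some vertex of $s(\mathbf z)\cap\Omega$ lies in $Q$ and leaves $\Omega$. There are therefore at most $k$ rounds, of total cost at most $2k^3$. Section 6.2 applies unchanged, and gives cost at most $4k^3$ for every subject. ☐

## B THE QUADRATIC EXPONENT IS OPTIMAL

We use the following result of Ambainis et al. [2016]. For infinitely many $d$, there is a total Boolean function $f$ on some $\{0,1\}^n$ with two properties:

- Its domain can be partitioned into subcubes on which $f$ is constant, each fixing at most $d$ coordinates.
- Its randomized query complexity $q$, with error $1/3$, is at least $d^{2-o(1)}$.

By Yao's principle [Yao, 1977], there is an input distribution $\nu$ under which every algorithm making fewer than $q$ queries errs with probability more than $1/3$.

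Take covariates $z_1,\dots,z_n$ that are parents of $y$ and have a hidden common parent. Add a covariate $c$ that is a parent of $x$ and $y$, and the edge $x\to y$. Use unit costs, and put $\varepsilon=1/100$.

Using the hidden parent, choose positive mechanisms so that the law of $(z_1,\dots,z_n)$ is within total variation distance $\varepsilon$ of $\nu$. Let $c$ and $x$ be independent fair bits. Let $y$ be $f(z_1,\dots,z_n)$, flipped with probability $\varepsilon$.

The selector chooses $c$ together with the coordinates fixed by the subject's subcube. It has cost at most $k=d+1$. Its report determines the value of $f$, so its excess variance is at most $\varepsilon$.

Suppose that a protocol of expected cost $b$ has $J(T')\le\varepsilon$. Since $y$ is binary, the best guess of $y$ from $T'$ errs with conditional probability at most $2\,\mathrm{Var}(y\mid T')$. By (3) and $x\perp y\mid T'$, this guess errs with probability at most $4\varepsilon$ given $x=0$.

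Running the protocol with $x=0$ therefore computes $f$ with error at most $5\varepsilon$, using at most $2b$ queries on average. Stop it when it would exceed $20b$ queries. By Markov's inequality, its error under $\nu$ is at most $6\varepsilon+1/10<1/3$. Hence $20b\ge q$, and $b\ge k^{2-o(1)}$. ☐
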